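# Time–Memory Limits of Recursive Pricing by (min,+) Programs for Optimal Classification Trees with Numerical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for optimal classification trees (OCT) save time by storing subtree values, and they often exhaust their memory. The ISCG-OCT algorithm of Hu, Chen, and Allen prices subtrees by a Bellman recursion designed to store fewer values. We show how far the memory of exact pricing can be reduced by a (min,+) program, which is a fixed sequence of additions and minima that must be correct for all class counts. Fix $J\ge2$ numerical features with $n$ values each, two classes, and a depth $D\ge 6J+1$. With memory $n^{2J}/k$, where $k=n^{\varepsilon}$ and $0\le\varepsilon<2J$, every such program needs $n^{2J+1-o(1)}k^{(D-6J-1)/(2J)}$ instructions. A blocked recursion uses $O(n^{2J+1}k^{(D-2J-1)/(2J)})$ instructions, so the bounds differ by a factor $k^2n^{o(1)}$. For fixed $\varepsilon>0$ and $D$ a sufficiently small multiple of $\log n$, memory $O(n^{2J})$ permits polynomial length, whereas memory $n^{2J-\varepsilon}$ forces length $n^{\Omega(\log n)}$. The lower bound uses no complexity assumption and allows costs to be measured from any fixed incumbent tree. It does not cover algorithms whose control flow depends on the counts.

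## 1 Introduction

Classification trees are used where a prediction has to be explained, because each prediction follows from a short list of comparisons between features and thresholds. The optimal classification tree (OCT) problem asks for a tree of given maximum depth that minimizes the number of training errors plus a penalty for each split.

The problem is recursive. Once a split is chosen, its two sides can be optimized separately. The observations that reach a node lie in an axis-parallel box, and many sequences of splits lead to the same box. Dynamic programming (DP) therefore stores the best value of each box. For a fixed depth $D$ and a fixed number $J$ of features with $n$ values each, there are $\Theta(n^{2J})$ boxes. Storing all of them gives running time $O(n^{2J+1})$. Storing none gives running time of order $n^D$.

Hu, Chen, and Allen (2026) use this recursion as the pricing step of their column generation algorithm ISCG-OCT. They present lower memory use as one of its differences from earlier DP methods, one of which runs out of memory on four of their 27 datasets. Their algorithm measures costs from an incumbent tree, limits the split values by a class-boundary reduction, and screens partial trees with an assignment bound. Its only worst-case guarantee is exponential in the number of observations. This leaves open how much memory exact pricing can save, and at what cost in time.

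In this paper, we answer the question for (min,+) programs, the standard model of pure DP. A program may use any recursion, evaluation order, and caching policy, provided that these do not depend on the class counts. Fix $J\ge2$ and $D\ge6J+1$, and let $k=n^\varepsilon$ with $0\le\varepsilon<2J$. We prove that the least length $L^*$ of an exact program with memory $n^{2J}/k$ satisfies

$$
n^{2J+1-o(1)}\,k^{\frac{D-1}{2J}-3}\;\le\;L^*\;\le\;O\!\left(n^{2J+1}\,k^{\frac{D-1}{2J}-1}\right).
$$

Dividing the memory by $k$ thus costs a factor $k$ in time for every $2J$ levels of the tree, up to a bounded number of such factors. The upper bound is attained by pricing blocks of neighboring boxes together.

The lower bound needs the program to be correct only on nearly balanced data. On such data, the class-boundary reduction removes no split value. The screening test of exact ISCG-OCT also rejects nothing until every observation has been routed to a leaf.

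### 1.1 Literature Review

Caching is central to DL8.5 (Aglin et al., 2020), MurTree (Demirović et al., 2022), and STreeD (van der Linden et al., 2023). Aglin et al. (2022) bound the cache of DL8.5 and measure the resulting slowdown experimentally. The recent solver of van der Linden et al. (2026) for numerical features uses no cache. Ta and Vu (2026) prove memory lower bounds for choosing one split from a data stream.

The closest result on OCT is due to Kobourov et al. (2023). They compute minimum-size trees in time $O(Jn^{2J+1})$ with a table over all boxes. Under the Exponential Time Hypothesis, they also exclude an exponent of $o(J/\log J)$ in the input size. That lower bound does not involve memory. We know of no published lower bound on the time–memory trade-off for OCT with numerical features.

#### 1.1.1 Pure Dynamic Programming and Time–Space Trade-offs

Size lower bounds for monotone and (min,+) circuits go back to Schnorr (1976) and Jerrum and Snir (1982); see Jukna (2015). Korhonen (2021) and Komarath et al. (2022) relate circuit size to treewidth and formula size to treedepth. Kluk and Nederlof (2025) treat connectivity problems. These papers do not bound size as a function of available memory. We take two ideas from them: the analysis of a gate through a sum of two sets, and the conversion of a parse tree into a tree decomposition, as in Komarath et al. (2022).

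Tompa (1982) proves time–space trade-offs for two specific transitive closure algorithms. Chen et al. (2016) bound the space of single-pass DP on a given decomposition. Deeds et al. (2025) give time–space upper bounds for sum-product queries and leave lower bounds open.

Our recursive division of time follows Beame et al. (2016), who prove superpolynomial trade-offs for resolution. Our blocked recursion adapts an idea of Barnes et al. (1998) for directed connectivity. The last step of our lower bound resembles a robber strategy in graph searching (Seymour and Thomas, 1993).

The new ingredients are an embedding of arbitrary pairwise costs into two-class OCT, a separation property of nested boxes, and an amortized argument that yields the exact coefficient $1/(2J)$ of the depth.

### 1.2 Paper Organization

Section 2 defines pricing programs. Section 3 presents blocked recursive pricing, and Section 4 develops the lower bound. Section 5 compares the two bounds, and Section 6 concludes. The appendices contain the algorithm and the proofs.

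## 2 Pricing Programs

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, with $n\ge2$. Observations lie in $[n]^J$ and have class $0$ or $1$. A dataset is a count vector $N$, where $N_{xy}$ is the number of observations at point $x$ with class $y$.

A tree $T$ has depth at most $D$ and uses splits $x_j\le q$ with $q\in[n-1]$. Let $T(x)$ be its prediction and $|T|$ its number of splits. For a fixed penalty $\lambda\ge0$, define

$$
E_T(N)=\sum_{x}N_{x,\,1-T(x)},\qquad \mathrm{OPT}(N)=\min_T\,\{E_T(N)+\lambda|T|\}.
$$

Hu et al. (2026) use weights $\alpha>0$ and $\beta$ for errors and splits. With $\lambda=\beta/\alpha$, their optimal value is $2\alpha\,\mathrm{OPT}(N)$ plus a constant, because a deactivated node can be replaced by its right subtree. Their root pricing problem has value $2\alpha(\mathrm{OPT}(N)-\mathrm{Inc}(N))$, where $\mathrm{Inc}(N)$ is the objective of the incumbent.

For $l,r\in\{0,\dots,n\}^J$ with $l_j<r_j$ for all $j$, the box $(l,r)$ consists of the points with $l_j<x_j\le r_j$ for all $j$. Let $r^{j\to q}$ denote $r$ with coordinate $j$ replaced by $q$. The Bellman recursion is

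$$
\begin{aligned}
V_0(l,r)&=\min_{y\in\{0,1\}}\sum_{x\in(l,r)}N_{xy},\\
V_h(l,r)&=\min\Big\{V_0(l,r),\ \lambda+\min_{j,\ l_j<q<r_j}\big[V_{h-1}(l,r^{j\to q})+V_{h-1}(l^{j\to q},r)\big]\Big\}.
\end{aligned}
\tag{1}
$$

The value of $V_D$ on the whole grid is $\mathrm{OPT}(N)$.

### 2.2 Model of Computation

A *program* of length $L$ is a sequence of instructions $1,\dots,L$. Each instruction is one of the following:

- a *load* of an affine function of $N$, with integer coefficients and a real constant term;
- the *sum* of two earlier results;
- the *minimum* of two earlier results.

The last result is the output. A result $t\le\tau$ is *live at* $\tau$ if an instruction after $\tau$ uses it. The program has *memory* $S\ge1$ if at most $S$ results are live at any time.

A program *prices* a family of datasets if its output equals $\mathrm{OPT}(N)-\mathrm{Inc}(N)$ on that family. Here $\mathrm{Inc}$ is any fixed function that can be loaded, such as zero or the objective of a fixed tree. The program is *exact* if it prices all datasets. It may depend on $n$, $J$, $D$, $\lambda$, and $\mathrm{Inc}$.

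The input is not counted as memory. A load may have negative coefficients, so the objective change of an entire subtree column costs one instruction. Intermediate results need not correspond to boxes or subtrees. Any evaluation of (1) is a program if its order and caching policy do not depend on the counts.

### 2.3 Screening and Candidate Split Reduction

Let $N_{\min}$ and $N_{\max}$ be the smallest and largest entries of $N$. We call $N$ *nearly balanced* if

$$
(n^J-1)N_{\max}+\lambda2^D<n^JN_{\min}.
\tag{2}
$$

The class-boundary reduction of Hu et al. (2026) keeps, among others, every split between two consecutive feature values that carry observations of different classes.

Their screening bound applies to a partial tree whose nodes have been fixed from the top down. On our scale, it charges $\lambda$ for each fixed split. It then chooses the leaf classes optimally, while each observation may go either way at every unresolved node. Exact pricing ($\rho=0$ in their notation) keeps a partial tree if this bound is smaller than the objective of the best known tree.

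**Proposition 1 (Nearly Balanced Data).** *Let $N$ be nearly balanced. The class-boundary reduction keeps all $n-1$ split values of every feature. For any incumbent, exact root pricing keeps every partial tree in which some observation reaches an unresolved branch node.*

## 3 Blocked Recursive Pricing

Divide the split values of each feature into blocks of at most $b$ consecutive values. Instead of pricing one box, we price all boxes whose $2J$ coordinates lie in $2J$ given blocks. There are at most $b^{2J}$ such boxes.

Suppose that these boxes are split on one feature, at values from one further block. Their left parts again form a family of this kind, and so do their right parts. Two recursive calls therefore serve up to $b^{2J+1}$ transitions of (1).

**Theorem 1 (Upper Bound).** *For all $J,D\ge1$ and every integer $1\le b\le n$, there is an exact program with memory $(2D+4)b^{2J}$ and length at most*

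$$
10\,(4Jn/b)^D\,b^{2J+1}.
$$

The case $b=1$ is the recursion without a cache. Algorithm 1 in Appendix A gives the details.

## 4 Lower Bound for Pricing Programs

Throughout this section, let $J\ge2$ and $D\ge6J+1$. Define

$$
m=\lfloor n/2^D\rfloor-2,\qquad 
\Lambda=4^{JD}\lceil D\log_2m\rceil,\qquad
\kappa=\max\Big\{1,\ \frac{m}{\Lambda\,S^{1/(2J)}}\Big\},
$$

and assume $m\ge2$.

**Theorem 2 (Lower Bound).** *Let $J\ge2$, $D\ge6J+1$, and $m\ge2$. Every program with memory $S$ that prices all nearly balanced datasets has length*

$$
L\ \ge\ \tfrac16\,m^{2J+1}\,\kappa^{\,D-6J-1}.
$$

Since $\kappa\le m$, the theorem is immediate if $L>m^D$. We assume $L\le m^D$ from now on.

### 4.1 Overview of the Argument

We choose data that force the shape of the optimal tree and leave $m$ choices for each threshold. The program has to account for every combination of these choices. A stored result that separates two parts of the tree commits to at least $2J$ thresholds. When $S$ is much smaller than $m^{2J}$, the memory can therefore serve only a small fraction of the combinations at any one time.

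We track this restriction through nested time intervals and nested boxes. The difficulty is that nearby boxes share thresholds, so one restriction could be counted repeatedly. We choose the nested boxes so that each restriction is counted at most $2J$ times.

### 4.2 Planted Trees and the Contact Graph

Let $B$ be the set of branch nodes of the complete binary tree of depth $D$. They lie at levels $0,\dots,D-1$. A node $v$ at level $d$ has feature $j(v)=1+(d\bmod J)$. Its left child, right child, and sibling are $v^-$, $v^+$, and $\bar v$. Let $B(v)$ be the set of branch nodes in the subtree rooted at $v$.

If feature $j$ is used at $D_j$ levels, we select $2^{D_j}$ *center values* on axis $j$. A *gap* is the open interval between two consecutive center values of one axis. The *centers* are the $2^D$ points whose coordinates are all center values. We label them like a checkerboard, by the parity of the sum of the ranks of their coordinates.

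Each node $v$ receives a subgrid $Z(v)$ of centers. The root receives all of them. Node $v$ halves $Z(v)$ along feature $j(v)$ and passes the halves to its children. The gap between the halves is the *gap of $v$*.

Inside the gap of $v$ we reserve a *window* $\{\omega_v,\omega_v+1,\dots,\omega_v+m\}$. Windows on the same axis are pairwise disjoint. Each axis needs at most $2^D+2^D(m+1)\le n$ values, so the center values and windows fit in $[n]$.

For $\theta\in[m]^B$, the *planted tree* $T_\theta$ sends $x$ left at $v$ exactly when $x_{j(v)}<\omega_v+\theta_v$. Each leaf receives one center and predicts its label.

The *lower $j$-face* of $v$ is its lowest ancestor with feature $j$ that has $v$ in its right subtree. The *upper $j$-face* is defined in the same way with the left subtree. When they exist, these nodes supply the sides of the box of $v$. The *contact graph* $G$ has vertex set $B$. It joins each $v$ to every face $u$ of $v$ with $j(u)\ne j(v)$.

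Let $\chi(\theta)$ be the $0/1$ vector with one block of $m^2$ coordinates for each edge $uv$ of $G$. That block is the unit vector at position $(\theta_u,\theta_v)$.

**Proposition 2 (Reduction to Pairwise Costs).** *Suppose that a program of length $L$ and memory $S$ prices all nearly balanced datasets. Then there are an integer vector $y_0$ and a program of length $L$ and memory $S$ with the following property. Its loads are integer linear forms in $w$, and on every integer vector $w$ it outputs*

$$
\min_{\theta\in[m]^B}w\cdot(\chi(\theta)-y_0).
$$

The rest of this section concerns this reduced program.

### 4.3 Derivations and Pinned Thresholds

Associate a finite set $A_t$ of integer vectors with each instruction $t$. A load gives its coefficient vector, a minimum gives the union of two sets, and a sum gives their Minkowski sum. Instruction $t$ then computes $\min_{a\in A_t}w\cdot a$.

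By Proposition 2, the sets $A_L+y_0$ and $\{\chi(\theta):\theta\in[m]^B\}$ have the same convex hull. The only integer points in the convex hull of a set of $0/1$ vectors are those vectors, and all of them are vertices. The two sets are therefore equal.

For every $\theta$, fix one *derivation*. This is a rooted tree in which each node carries an instruction $t$ and a vector of $A_t$. The root carries $L$ and $\chi(\theta)-y_0$. A sum node has two children, one for each operand, whose vectors add up to its own. A minimum node has one child, which carries one of the operands and the same vector. Load nodes are leaves. We call the edges of a derivation *links*.

The *step* of a node is its instruction, together with the chosen operand in the case of a minimum. There are at most $2L$ steps. We consider only instructions and steps that occur in some derivation. An instruction or step *pins* $v\in B$ if all $\theta$ whose derivations contain it have the same value $\theta_v$. This is its *pinned value* at $v$.

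**Proposition 3 (Structure of Derivations).** *Every derivation has nonempty connected subtrees $P_v$, $v\in B$, with the following properties.*

*(a) If $uv$ is an edge of $G$, then $P_u$ and $P_v$ share a node.*

*(b) If the link from a node $z$ to its parent lies in $P_v$, then the instruction of $z$ pins $v$.*

*(c) If $z\in P_v$, then the step of $z$ pins $v$.*

### 4.4 Separations of the Contact Graph

Call $v\in B$ *interior* if it has all $2J$ faces. Let $F(v)$ be the set of these faces. Let $f^-(v)$ and $f^+(v)$ be the lower and upper faces in its own feature $j(v)$. The other $2J-2$ faces form the set $\mathrm{Lat}(v)$. For an interior node of level at most $D-2$,

$$
F(v^-)=\mathrm{Lat}(v)\cup\{f^-(v),v\},\qquad F(v^+)=\mathrm{Lat}(v)\cup\{v,f^+(v)\}.
\tag{3}
$$

In particular, branch nodes below an interior node are interior.

Let $W(v)$ consist of the nodes of $B(v)$ at levels at most $D-2$, and put $U(v)=F(v)\cup B(v)\cup B(\bar v)$. A set $X$ is *admissible at $v$* if $X\subseteq U(v)$, $|X|=2J$, and $X$ does not contain both $f^-(v)$ and $f^+(v)$.

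A *span* for $v$ is an inclusion-minimal connected subtree of the derivation that meets $P_x$ for every $x\in W(v)$.

**Proposition 4 (Local Separation).** *Let $v$ be interior and of level at most $D-2$, and let $\Pi$ be a span for $v$.*

*(a) For each link of $\Pi$, there is a set $X$ admissible at $v$ such that the link lies in $P_u$ for all $u\in X$.*

*(b) If $|W(v)|\ge2J+1$, then some node of $\Pi$ lies in $P_u$ for at least $2J+1$ vertices $u\in U(v)$.*

### 4.5 Memory Weights

Halve $[L]$ recursively, as evenly as possible, until single instructions remain. We call the resulting sets *time intervals*. A time interval $H$ with at least two elements has a *checkpoint* $\tau(H)$, the last instruction of its first half.

Fix a checkpoint $\tau$ and a set $X\subseteq B$ of size $2J$. Each instruction that is live at $\tau$ and pins all of $X$ gives a vector of pinned values in $[m]^X$. Let $K_{\tau,X}$ be the set of these vectors. Then $|K_{\tau,X}|\le S$.

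Fix a linear order on $B$. For $v\in X$, define

$$
\pi_{\tau,X,v}(\theta)=
\frac{|\{\xi\in K_{\tau,X}:\ \xi_u=\theta_u\text{ for all }u\in X,\ u\le v\}|}
{|\{\xi\in K_{\tau,X}:\ \xi_u=\theta_u\text{ for all }u\in X,\ u<v\}|},
$$

with value $0$ if the denominator is $0$. This ratio measures how well the contents of the memory predict $\theta_v$. For any time interval $H$, put

$$
\mu_{H,v}(\theta)=1+\frac m\Lambda\sum_{\substack{H'\supseteq H\\|H'|\ge2}}\ \sum_{\substack{X\ni v\\|X|=2J}}\pi_{\tau(H'),X,v}(\theta).
$$

Let $\sigma$ be a step with instruction $t$. If $\sigma$ pins $v$, let $\nu_{\sigma,v}(\theta)$ be $m$ when $\theta_v$ is the pinned value and $0$ otherwise. If $\sigma$ does not pin $v$, let $\nu_{\sigma,v}=\mu_{\{t\},v}$. Finally, put

$$
\Phi_\sigma(\theta)=\prod_{v\in B}\nu_{\sigma,v}(\theta).
$$

**Proposition 5 (Properties of the Weights).**

*(a) We have $1\le\mu_{H,v}\le m$, and $\mu_{H,v}$ does not decrease when $H$ shrinks.*

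*(b) If $(\theta_v)_{v\in X}\in K_{\tau(H),X}$, then $\prod_{v\in X}\mu_{H,v}(\theta)\ge\kappa^{2J}$.*

*(c) For every step $\sigma$, the average of $\Phi_\sigma$ over $[m]^B$ is at most $3$.*

**Proposition 6 (Descent).** *For every $\theta$, some step $\sigma$ satisfies $\Phi_\sigma(\theta)\ge m^{2J+1}\kappa^{D-6J-1}$.*

There are at most $2L$ steps, so Proposition 5(c) bounds the average of $\sum_\sigma\Phi_\sigma$ by $6L$. By Proposition 6, this sum is at least $m^{2J+1}\kappa^{D-6J-1}$ at every $\theta$. Theorem 2 follows.

## 5 Comparison of the Bounds

### 5.1 Fixed Depth

**Corollary 1 (Trade-off at Fixed Depth).** *Fix $J\ge2$, $D\ge6J+1$, and $0\le\varepsilon<2J$, and let $k=n^\varepsilon$. As $n\to\infty$, the least length $L^*$ of an exact program with memory $n^{2J}/k$ satisfies*

$$
n^{2J+1-o(1)}\,k^{(D-6J-1)/(2J)}\ \le\ L^*\ \le\ O\!\left(n^{2J+1}\,k^{(D-2J-1)/(2J)}\right).
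$$

For example, take two features and a fixed depth $D\ge13$. With memory $n^4$, the optimal time exponent is $5$. With memory $n^3$, it lies between $(D+7)/4$ and $(D+15)/4$.

Since $\kappa\ge1$, Theorem 2 also shows that no amount of memory lowers the exponent $2J+1$ for programs at these depths.

### 5.2 Logarithmic Depth

**Corollary 2 (Memory Threshold).** *Fix $J\ge2$ and $0<\varepsilon<2J$, and let*

$$
D=\Big\lfloor\frac{\varepsilon\log_2n}{8J(2J+1)}\Big\rfloor.
$$

*For all sufficiently large $n$, there is an exact program with memory $2n^{2J}+3$ and length $O(n^{2J+1}\log n)$. Every exact program with memory $n^{2J-\varepsilon}$ has length at least $n^{\varepsilon(D-6J-1)/(4J)}=n^{\Omega(\log n)}$.*

The input consists of $2n^J$ counts. For $\varepsilon<J$, the length is therefore superpolynomial even though the memory is polynomially larger than the number of counts.

The assumption $J\ge2$ is necessary. With one feature, a tree is a partition into at most $2^D$ intervals. A left-to-right scan can keep one value for each number of intervals and each last class. This uses memory $O(2^D)$ and length $O(2^Dn)$.

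## 6 Conclusions

For exact (min,+) pricing with a fixed number $J\ge2$ of numerical features and a fixed depth $D\ge6J+1$, dividing the memory by $k=n^\varepsilon$ multiplies the time by $k^{D/(2J)-O(1)}$, up to a factor $n^{o(1)}$. The blocked recursion attains this rate. No other recursion or caching policy in the model improves it, and neither does measuring costs from an incumbent.

Several limitations remain. The bounds differ by a factor $k^2n^{o(1)}$, and the lower bound says nothing about the depths $2$ to $5$ tested by Hu et al. (2026). It is stated in terms of the number of feature values, and the hard datasets contain many repeated observations. It does not cover approximate pricing, subtraction of computed results, or control flow that depends on the counts. In particular, Proposition 1 concerns the assignment bound of ISCG-OCT and does not extend to bounds that exploit identical or similar observations (Lin et al., 2020). Whether such bounds can improve the worst-case trade-off is open.

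## Appendix A Proofs of Section 2 and Section 3 Results

**Proof of Proposition 1.** Condition (2) implies $N_{\min}>0$. Both classes therefore occur at every grid point, and every split lies at a class boundary.

Suppose that a point $x$ reaches an unresolved branch node. Assign both classes among the leaves below that node. The screening bound then counts no error at $x$. At every other point, it counts errors for at most one class. Hence the bound is at most $(n^J-1)N_{\max}+\lambda2^D$.

Every complete tree misclassifies one class at every point, so its objective is at least $n^JN_{\min}$. By (2), the partial tree is kept. $\square$

### A.1 Blocked Recursive Pricing Algorithm

Partition $[n-1]$ into $n_b=\lceil(n-1)/b\rceil\le2n/b$ blocks of size at most $b$. The arguments $\mathcal L=(\mathcal L_j)_{j\in[J]}$ and $\mathcal R=(\mathcal R_j)_{j\in[J]}$ below are lists of blocks, where $\{0\}$ and $\{n\}$ are also allowed.

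**Algorithm 1.** $\mathrm{Price}(h,\mathcal L,\mathcal R)$

1. For every box $(l,r)$ with $l_j\in\mathcal L_j$ and $r_j\in\mathcal R_j$ for all $j$, set $Y(l,r)\gets V_0(l,r)$.
2. If $h\ge1$, do the following for every feature $j$ and every block $Q$ of $[n-1]$.
   - Set $Y^-\gets\mathrm{Price}(h-1,\mathcal L,\mathcal R^{j\to Q})$.
   - Set $Y^+\gets\mathrm{Price}(h-1,\mathcal L^{j\to Q},\mathcal R)$.
   - For every box of Step 1 and every $q\in Q$ with $l_j<q<r_j$, set
   $$Y(l,r)\gets\min\{Y(l,r),\ \lambda+Y^-(l,r^{j\to q})+Y^+(l^{j\to q},r)\}.$$
   - Discard $Y^-$ and $Y^+$.
3. Return $Y$.

**Proof of Theorem 1.** By induction on $h$ and (1), the returned table contains the values $V_h$. Call the algorithm with $h=D$, all $\mathcal L_j=\{0\}$, and all $\mathcal R_j=\{n\}$. Then load $-\mathrm{Inc}$ and add it. The control flow does not depend on $N$, so this is an exact program.

There are $\sum_{d=0}^D(2Jn_b)^d\le2(4Jn/b)^D$ calls. Step 1 uses at most $3b^{2J}$ instructions per call. The updates use at most $3b^{2J+1}$ instructions per pair of recursive calls. Three more instructions handle $\lambda$ and $\mathrm{Inc}$. The length is therefore at most $9(4Jn/b)^Db^{2J+1}+3$, which is within the stated bound.

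A call that is waiting for a recursive call holds at most two tables. The running call holds one table if $h=0$ and at most three otherwise. At most $2D+1$ tables are therefore stored at once. With $\lambda$ and two temporary results, the memory is at most $(2D+1)b^{2J}+3$. $\square$

## Appendix B Proofs of Section 4 Results

### B.1 Reduction to Pairwise Costs

We use the following routing observation. No two nodes on one root-to-leaf path have the same gap. Suppose that $x$ is obtained from a center $p$ by moving some coordinates into gaps adjacent to them. Then $T_\theta$ routes $x$ as it routes $p$ at every node on the path of $p$ whose gap is not one of those gaps.

For each $v\in B$, choose adjacent centers $p_v,q_v\in Z(v)$ to the left and right of the gap of $v$. They differ only in coordinate $j(v)$. Obtain $p'_v$ and $q'_v$ by setting this coordinate to $\omega_v$ and $\omega_v+m$, and give them the labels of $p_v$ and $q_v$, respectively. The *anchors* are the centers and all the points $p'_v,q'_v$.

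**Lemma 1 (Rigidity).** *A tree of depth at most $D$ classifies all anchors correctly if and only if it is a planted tree.*

*Proof.* By the routing observation, $T_\theta$ sends $p'_v$ to the leaf of $p_v$ and $q'_v$ to the leaf of $q_v$. It is therefore correct on all anchors.

Conversely, let $T$ be correct on all anchors. A box that contains two centers contains two adjacent centers, and their labels differ. Thus the $2^D$ centers reach distinct leaves. It follows that $T$ is complete, that every leaf receives exactly one center, and that every split halves the centers it receives.

Let $z$ be the center in the leaf of $p'_v$. Any box containing $z$ and $p'_v$ contains $p_v$ or $q_v$, according to the side of the gap of $v$ on which $z$ lies. Hence $z\in\{p_v,q_v\}$, and the labels force $z=p_v$. In the same way, $q'_v$ shares its leaf with $q_v$.

We now proceed from the root downward. Suppose that node $v$ of $T$ receives $Z(v)$ and splits on feature $j$. The split lies at the middle gap of $Z(v)$ on axis $j$. Take the first level of $B(v)$ whose planted feature is $j$. Every node $u\in B(v)$ at that level has this middle gap as its gap.

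The split at $v$ separates $p_u$ from $q_u$, so it separates $p'_u$ from $q'_u$. Its value therefore lies in $\{\omega_u,\dots,\omega_u+m-1\}$. If $j\ne j(v)$, there are at least two such nodes $u$, which contradicts the disjointness of the windows. Hence $j=j(v)$ and $u=v$.

The children of $v$ now receive their planted subgrids, and the induction continues. The centers determine the leaf labels. $\square$

We extend $E_T$ linearly to count vectors with negative entries.

**Lemma 2 (Pairwise Costs).** *There is a linear map $R$ with integer coefficients such that $E_{T_\theta}(R(w))=w\cdot\chi(\theta)$ for all $w$ and $\theta$.*

*Proof.* Let $uv$ be an edge of $G$, with $u$ a face of $v$. The subgrid $Z(v)$ has a layer adjacent to the gap of $u$. Indeed, by the definition of a face, each split on feature $j(u)$ strictly between $u$ and $v$ passes on the half nearer to that gap.

Choose adjacent centers $p,q$ in this layer on opposite sides of the gap of $v$. For $0\le i,i'\le m$, let $x(i,i')$ be $p$ with coordinates $j(u)$ and $j(v)$ replaced by $\omega_u+i$ and $\omega_v+i'$.

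The windows are disjoint and contain no center values. At any node other than $u$ and $v$, the direction of $x(i,i')$ is therefore independent of $i$, $i'$, and $\theta$. Thus

$$
T_\theta(x(i,i'))=g\big(\mathbf 1[i<\theta_u],\ \mathbf 1[i'<\theta_v]\big)
$$

for a fixed function $g:\{0,1\}^2\to\{0,1\}$.

If the point is sent away from $v$ at $u$, its prediction does not depend on the second argument. Otherwise, the routing observation shows that it reaches the leaf of $p$ or of $q$, according to the second argument. These leaves have different labels. Hence $g(0,0)-g(0,1)-g(1,0)+g(1,1)=\pm1$.

For $i,i'\in[m]$, it follows that

$$
\sum_{\delta,\delta'\in\{0,1\}}(-1)^{\delta+\delta'}\,T_\theta\big(x(i-\delta,i'-\delta')\big)=\pm\mathbf 1[\theta_u=i,\ \theta_v=i'],
$$

with a sign that depends only on the edge.

An observation of class $0$ at $x$ contributes $T_\theta(x)$ errors. Each coordinate of $\chi(\theta)$ is therefore the error of $T_\theta$ on a fixed integer count vector. These vectors are the columns of $R$. $\square$

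**Proof of Proposition 2.** Let $N^{\mathrm{anc}}$ contain one observation for each anchor, and let $\mathbf 1$ be the all-ones count vector. For an integer vector $w$ and a large integer $M$, run the given program on

$$
N=M^3\mathbf 1+M^2N^{\mathrm{anc}}+M\,R(w).
$$

For fixed $w$ and all sufficiently large $M$, this is a nearly balanced dataset. Every tree satisfies $E_T(\mathbf 1)=n^J$. Lemmas 1 and 2 therefore give, for large $M$,

$$
\mathrm{OPT}(N)=n^JM^3+M\min_\theta w\cdot\chi(\theta)+\lambda(2^D-1).
$$

For large $M$, every result of the program is a polynomial $c_3M^3+c_2M^2+c_1(w)M+c_0(w)$. A minimum selects the operand with the lexicographically smaller coefficients. By induction over the instructions, $(c_3,c_2)$ does not depend on $w$.

We obtain a program for the coefficients $c_1(w)$ as follows. A load becomes an integer linear form in $w$. A sum remains a sum. A minimum remains a minimum if its operands have the same pair $(c_3,c_2)$. Otherwise, it becomes a copy of the operand with the smaller pair, written as the minimum of that operand with itself.

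No instruction gains a new operand, so the memory does not increase. The coefficient of $M$ in $\mathrm{Inc}(N)$ is $w\cdot y_0$ for a fixed integer vector $y_0$. The new output is as claimed. $\square$

### B.2 Structure of Derivations

We need one elementary fact.

**(F)** If $P$ and $Q$ are nonempty and $P+Q$ consists of standard unit vectors, then $|P|=1$ or $|Q|=1$.

To see this, note that $(p+q)+(p'+q')=(p+q')+(p'+q)$. A sum of two standard unit vectors determines its summands. Hence $p+q$ equals $p+q'$ or $p'+q$, so $q=q'$ or $p=p'$.

**Proof of Proposition 3.** Let $\mathcal A=\{\chi(\theta):\theta\in[m]^B\}$ and $C_t=\{y:\ y+A_t\subseteq\mathcal A\}$. If a node of the derivation of $\theta$ carries $t$ and $a$, then $\chi(\theta)-a\in C_t$. This holds at the root and passes from each node to its children.

Let the *scope* $\mathrm{sc}(t)$ be the set of edges $e$ of $G$ for which the vectors of $A_t$ do not all have the same $e$-block. By (F), all vectors of $C_t$ have the same $e$-block whenever $e\in\mathrm{sc}(t)$.

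We claim that $t$ pins $v$ if $v$ has one incident edge $e\in\mathrm{sc}(t)$ and another incident edge $e'\notin\mathrm{sc}(t)$. Each pair $(a,y)\in A_t\times C_t$ defines a vector $\theta'$ through $a+y=\chi(\theta')$. Reading block $e$ shows that $\theta'_v$ depends only on $a$. Reading block $e'$ shows that it depends only on $y$. It is therefore constant, which proves the claim.

Now fix a derivation. The scope of the root contains all edges, since $m\ge2$. A load has empty scope. The scope of a child is contained in that of its parent. At a sum node, the scopes of the two children are disjoint by (F), and their union is the scope of the node.

Consequently, the nodes whose scope contains $e$ form a path from the root to a minimum node. Call this last node the *home* of $e$. An edge belongs to the scope of a node $z$ exactly when its home is $z$ or a descendant of $z$.

Let $P_v$ be the smallest connected subtree containing the homes of all edges at $v$. It is nonempty, because $G$ contains every parent–child pair of $B$. Property (a) holds because $P_u$ and $P_v$ both contain the home of $uv$.

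If the link above $z$ lies in $P_v$, then $v$ has one edge in the scope of $z$ and one edge outside it. The claim gives (b).

For (c), let $z\in P_v$ have step $\sigma$. If $P_v$ contains a link at $z$, then (b) shows that the instruction of $z$ or of a child of $z$ pins $v$. Every derivation containing $\sigma$ contains that instruction, so $\sigma$ pins $v$.

Otherwise $P_v=\{z\}$. Then $\sigma$ is a minimum $t$ with a chosen operand $t'$, and any edge $e$ at $v$ lies in $\mathrm{sc}(t)\setminus\mathrm{sc}(t')$. Whenever the derivation of $\theta'$ contains $\sigma$, we have $\chi(\theta')\in A_{t'}+C_t$. Each of these two sets has a single $e$-block. Hence $\theta'_v$ is determined. $\square$

### B.3 Separations of the Contact Graph

Let $y$ have level at most $D-2$, and suppose that both of its $j(y)$-faces exist. Its children have a different feature, because $J\ge2$. Hence $G$ contains the path

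$$
f^-(y),\ y^-,\ y,\ y^+,\ f^+(y),
$$

which we call the *spine* of $y$. The parent of $y$ also has a different feature, so $y$ and $\bar y$ have the same $j(y)$-faces. The spine of $\bar y$ therefore joins $f^-(y)$ to $f^+(y)$ through $B(\bar y)$.

**Lemma 3 (Fans).** *Let $y$ be interior and $x\in W(y)$. There are $2J$ paths in $G$ from $x$ to the $2J$ faces of $y$. They meet only at $x$, and all their vertices except the last lie in $B(y)$.*

*Proof.* We use induction on the distance from $y$ to $x$ in the tree. If $x=y$, take the $2J-2$ edges to $\mathrm{Lat}(y)$ and the two halves of the spine.

If $x\in W(y^-)$, take the paths from $x$ to $F(y^-)$. By (3), all but one already end at faces of $y$. Extend the path that ends at $y$ through $y^+$ to $f^+(y)$. The case $x\in W(y^+)$ is symmetric. $\square$

**Lemma 4 (Disjoint Paths).** *Let $v$ be interior, and let $x,x'\in W(v)$ be distinct. There are $2J$ internally disjoint paths from $x$ to $x'$ within $U(v)$. At most one of them meets $\{f^-(v),f^+(v)\}$.*

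*Proof.* Let $y\in W(v)$ be the lowest common ancestor of $x$ and $x'$. Up to symmetry, there are two cases.

Suppose that $x\in W(y^-)$ and $x'\in W(y^+)$. Apply Lemma 3 to both children. By (3), the two fans have $2J-1$ common endpoints, which gives $2J-1$ paths. The two remaining fan paths end at $f^-(y)$ and $f^+(y)$. Join them by the spine of $\bar y$.

Suppose that $x\in W(y^-)$ and $x'=y$. Take the fan from $x$ to $F(y^-)$. One of its paths ends at $y$. Extend each of the $2J-2$ paths that end in $\mathrm{Lat}(y)$ by the edge to $y$. Extend the remaining path from $f^-(y)$ along the spine of $\bar y$ to $f^+(y)$, and then through $y^+$ to $y$.

In both cases, the paths are internally disjoint and lie in $U(y)$, and the vertices $f^-(y),f^+(y)$ lie on one path. This proves the lemma if $y=v$.

Otherwise, $y\in B(v')$ for a child $v'$ of $v$. Then $U(y)\subseteq F(v')\cup B(v)$. By (3), this set is contained in $U(v)$ and omits one of $f^-(v),f^+(v)$. $\square$

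**Proof of Proposition 4.** Suppose that $\Pi$ has a link. By minimality, for each leaf $z$ of $\Pi$ there is some $x\in W(v)$ with $P_x\cap\Pi=\{z\}$.

Fix a link of $\Pi$. Choose a leaf of $\Pi$ on each side of it, and let $x,x'$ be the corresponding vertices. Neither $P_x$ nor $P_{x'}$ contains the link, so they lie on opposite sides of it in the derivation. In particular, $x\ne x'$.

Consider any path from $x$ to $x'$ in $G$. By Proposition 3(a), the subtrees of its vertices have a connected union. Some internal vertex $u$ of the path therefore has the link in $P_u$. Choose one such vertex on each path of Lemma 4. The chosen vertices form a set $X$ admissible at $v$, which proves (a).

For (b), suppose first that $\Pi$ is a single node. That node lies in $P_x$ for all $x\in W(v)$. Otherwise, apply the preceding argument to the link at a leaf $z$ of $\Pi$. Then $z$ lies in $P_u$ for all $u\in X$ and also in $P_x$. Since $x\notin X$, this gives $2J+1$ vertices of $U(v)$. $\square$

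### B.4 Properties of the Weights

**Proof of Proposition 5.** A time interval is contained in at most $\lceil\log_2L\rceil\le\lceil D\log_2m\rceil$ time intervals of size at least two. A vertex lies in at most $|B|^{2J-1}$ sets of size $2J$. Since $|B|<2^D$, the double sum defining $\mu_{H,v}$ has at most $\Lambda/|B|$ terms.

Each term lies in $[0,1]$. Thus $1\le\mu_{H,v}\le1+m/|B|\le m$. Shrinking $H$ only adds terms, which proves (a).

If $(\theta_v)_{v\in X}\in K_{\tau,X}$, then $\prod_{v\in X}\pi_{\tau,X,v}(\theta)$ telescopes to $1/|K_{\tau,X}|\ge1/S$. The product in (b) is therefore at least $(m/\Lambda)^{2J}/S$. It is also at least $1$, which proves (b).

Each $\pi_{\tau,X,v}$ depends only on the coordinates $\theta_u$ with $u\le v$. When the earlier coordinates are fixed, its sum over $\theta_v$ is at most $1$. The average of $\mu_{H,v}$ over $\theta_v$ is therefore at most $1+1/|B|$. If $\sigma$ pins $v$, the average of $\nu_{\sigma,v}$ over $\theta_v$ is exactly $1$.

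Average $\Phi_\sigma$ over one coordinate at a time, from the last to the first. The result is at most $(1+1/|B|)^{|B|}<3$, which proves (c). $\square$

### B.5 The Descent

**Proof of Proposition 6.** Fix $\theta$ and its derivation. Put

$$
d_0=2J,\qquad d_1=D-3J-2,\qquad c=2J\log\kappa.
$$

Then $d_1-d_0\ge J-1\ge1$. For a function $a$ on $B$, write $a(X)=\sum_{u\in X}a(u)$.

*Step 1: Construct nested spans and weights.* Let $v_{d_0}$ be the node reached from the root by $J$ left turns followed by $J$ right turns. It is interior. Let $\Pi_{d_0-1}$ be the whole derivation.

For $d=d_0,\dots,d_1-1$, we choose a span $\Pi_d\subseteq\Pi_{d-1}$ for $v_d$, a function $a_d$, and a child $v_{d+1}$ of $v_d$. The span exists because $\Pi_{d-1}$ meets $P_x$ for every $x\in W(v_d)$.

If $\Pi_d$ has a link, let $H_d$ be the smallest time interval containing the instructions of all its nodes, and set $a_d(u)=\log\mu_{H_d,u}(\theta)$. If $\Pi_d$ is a single node with step $\sigma$, set $a_d(u)=\log\nu_{\sigma,u}(\theta)$. In the second case, $\sigma$ occurs in the derivation of $\theta$, so every vertex pinned by $\sigma$ has weight $\log m$.

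The spans are nested. By Proposition 5(a), the functions $a_d$ are nonnegative and nondecreasing in $d$.

We claim that some set $X_d$ admissible at $v_d$ satisfies

$$
a_d(X_d)\ge c.
\tag{4}
$$

Suppose that $\Pi_d$ has a link. Then it has nodes in both halves of $H_d$, so some link joins the two halves. A child's instruction precedes its parent's, so the child's result is live at $\tau(H_d)$. By Propositions 4(a) and 3(b), the child's instruction pins an admissible set $X_d$. The pinned values are those of $\theta$, and Proposition 5(b) gives (4).

Suppose that $\Pi_d$ is a single node. By Proposition 3(c), its step pins all of $W(v_d)$. Any $2J$ vertices of $W(v_d)$ then satisfy (4), because $m\ge\kappa$.

*Step 2: Move to the lighter side.* Compare the $a_d$-weights of the sets

$$
\{f^-(v_d)\}\cup B(v_d^-)\qquad\text{and}\qquad\{f^+(v_d)\}\cup B(v_d^+).
$$

Let $v_{d+1}$ be the child whose set is lighter, with ties broken arbitrarily. Let $f_d$ be the face in that set and $g_d$ the face in the other set. Put $I_d=B(v_{d+1})$ and $O_d=B(\bar v_{d+1})$, and also $O_{d_0-1}=B(\bar v_{d_0})$. By construction,

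$$
a_d(f_d)+a_d(I_d)\le a_d(g_d)+a_d(O_d).
\tag{5}
$$

*Step 3: Select the final step.* From $v_{d_1}$, take $J$ left turns and then $J$ right turns to reach a node $y$ at level $D-J-2$. Then $U(y)\subseteq B(v_{d_1})$ and $|W(y)|=2^{J+1}-1\ge2J+1$.

Choose a span for $y$ inside $\Pi_{d_1-1}$. By Propositions 4(b) and 3(c), it contains a node whose step $\sigma$ pins at least $2J+1$ vertices of $B(v_{d_1})$. Set $a(u)=\log\nu_{\sigma,u}(\theta)$. This node belongs to every $\Pi_d$, so $a\ge a_d$ for all $d$. Moreover,

$$
a(B(v_{d_1}))\ge(2J+1)\log m.
\tag{6}
$$

*Step 4: Count each weight at most $2J$ times.* The set $U(v_d)$ is the union of $\mathrm{Lat}(v_d)$, $\{f_d,g_d,v_d\}$, $I_d$, $O_d$, and $O_{d-1}$. The set $X_d$ contains at most one of $f_d$ and $g_d$. By (5), each of these two has weight at most $a_d(g_d)+a_d(O_d)$. Hence (4) implies

$$
c\le a_d(\mathrm{Lat}(v_d))+a_d(g_d)+a_d(v_d)+a_d(I_d)+2a_d(O_d)+a_d(O_{d-1}).
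\tag{7}
$$

The faces in a feature change only at levels that split on that feature. For $d\le d_1-J$, this gives

$$
\mathrm{Lat}(v_d)=\bigcup_{i=1}^{J-1}\{f_{d+i},g_{d+i}\}.
$$

Write $s_d=a_d(f_d)+a_d(g_d)$. The weights are nondecreasing in $d$, so $a_d(\mathrm{Lat}(v_d))\le\sum_{i=1}^{J-1}s_{d+i}$.

Sum (7) over the $D-6J-1$ levels $d_0\le d\le d_1-J$. Each $s_d$ occurs at most $J-1$ times, and all terms are nonnegative. Therefore

$$
(D-6J-1)c\le\sum_{d=d_0}^{d_1-1}\Big[(J-1)s_d+a_d(I_d)+a_d(g_d)+a_d(v_d)+2a_d(O_d)+a_d(O_{d-1})\Big].
$$

Since $J\ge2$, inequality (5) gives

$$
(J-1)s_d+a_d(I_d)\le(J-1)\big(s_d+a_d(I_d)\big)\le(J-1)\big(2a_d(g_d)+a_d(O_d)\big).
$$

Substituting this bound and using $a_d\le a$, we obtain

$$
(D-6J-1)c\le(2J-1)\sum_{d=d_0}^{d_1-1}a(g_d)+\sum_{d=d_0}^{d_1-1}a(v_d)+(J+2)\sum_{d=d_0-1}^{d_1-1}a(O_d).
$$

By (3), $g_d$ is not a face of any later node on the chosen path, so the vertices $g_d$ are distinct. The vertices $v_d$ are also distinct. Both families consist of proper ancestors of $v_{d_1}$. Each ancestor is therefore counted at most $2J$ times.

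The sets $O_d$ are pairwise disjoint. They contain no ancestor of $v_{d_1}$ and no vertex of $B(v_{d_1})$. Their vertices are counted $J+2\le2J$ times. Dividing by $2J$ gives

$$
a\big(B\setminus B(v_{d_1})\big)\ge(D-6J-1)\log\kappa.
\tag{8}
$$

Since $\log\Phi_\sigma(\theta)=a(B)$, the sum of (6) and (8) proves the proposition. $\square$

## Appendix C Proofs of Section 5 Results

**Proof of Corollary 1.** For fixed $J$ and $D$, we have $m=\Theta(n)$ and $\Lambda=O(\log n)$. With $S=n^{2J}/k$, this gives $\kappa=\Omega(k^{1/(2J)}/\log n)$. Theorem 2 yields the lower bound.

For the upper bound, apply Theorem 1 with $b=\lfloor(S/(2D+4))^{1/(2J)}\rfloor$. For large $n$, we have $1\le b\le n$ and $n/b=O(k^{1/(2J)})$. The length is $O(n^{2J+1}(n/b)^{D-2J-1})$, as required. $\square$

**Proof of Corollary 2.** There are $\binom{n+1}2^J\le n^{2J}$ boxes. Evaluate (1) for $h=0,\dots,D$, keeping only the current and previous tables and recomputing $V_0$ when needed. This uses memory $2n^{2J}+3$ and length $O(DJn^{2J+1})$.

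For large $n$, we have $D\ge6J+1$ and $m\ge n/2^{D+1}\ge2$. The choice of $D$ gives $2^{(2J+1)D}\le n^{\varepsilon/(8J)}$. With $S=n^{2J-\varepsilon}$, it follows that

$$
\kappa\ \ge\ \frac{n^{\varepsilon/(2J)}}{2^{(2J+1)D+1}\lceil D\log_2n\rceil}\ \ge\ n^{\varepsilon/(4J)}
$$

for large $n$. Since $m^{2J+1}\ge6$, Theorem 2 gives the stated bound. $\square$
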